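\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}

\title{The Rank of Fair Representations for Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair subspace of a reproducing kernel Hilbert space (RKHS) is a linear space of models whose outputs are all independent of a protected attribute. Existing constructions remove correlation and appeal to approximate normality for independence. We determine when fair subspaces exist and how many input directions they can retain. Suppose that $p$ features have a density of smoothness $r$ in each of finitely many groups, and that the kernel is Mat\'ern with smoothness $\nu>1$. For $2\le d\le p$, every population has a fair subspace retaining $d$ directions if $\nu+d/2<r+1$, and a generic population has none if $\nu+d/2>r+1$. This threshold depends on neither the number of features nor the number of groups. For $d=1$, the critical value of $\nu$ is $\max\{r+1/2,\,p/2\}$. Below the threshold, fair subspaces approach the accuracy of any randomized fair representation. For the Gaussian kernel, the only fair function is generically zero, and a parity gap of $\epsilon$ can require a norm exponential in a power of $1/\epsilon$. The same thresholds govern fair Gaussian process priors.
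\end{abstract}

\section{Introduction}

An attractive way to enforce fairness is to build it into the hypothesis space, so that the training procedure needs no constraint. \citet{tan} proposed doing this for kernel models. They seek a subspace of the RKHS in which every function of the features $X$ is independent of the protected attribute $S$. Such a subspace gives both a fair representation and a Gaussian process (GP) prior with fair sample paths.

Their construction uses sufficient dimension reduction (SDR) to find the directions that carry information about $S$, and keeps the complement. In a jointly normal model, this discards a few of the $p$ input directions and leaves the others independent of $S$. For elliptical features they prove zero covariance. They argue for independence in the kernel setting from the approximate normality of projections \citep{df}. This leaves open whether the desired subspace exists for a general population, and how much of $X$ it can retain.

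We answer both questions for Mat\'ern kernels of smoothness $\nu>1$, apart from the boundary cases, and for the Gaussian kernel. We measure a subspace by its \emph{rank}, the largest number of independent gradients that its members have at one point. For densities of smoothness $r$, a rank $d\ge2$ is always attainable when
\begin{equation}\label{eq:law}
d<2(r+1-\nu),
\end{equation}
and is generically unattainable when the inequality is reversed. Thus each retained direction costs half a derivative. For example, take $p=100$ and $r=3.25$. The largest fair rank for a generic population is $5$ for the Mat\'ern-$3/2$ kernel, $3$ for Mat\'ern-$5/2$, $1$ for Mat\'ern-$7/2$, and $0$ for the Gaussian kernel. These numbers are the same for two groups as for a thousand.

We also show that, below the threshold, requiring exact fairness of a whole subspace costs arbitrarily little accuracy compared with an unrestricted fair representation. For the Gaussian kernel, which \citet{tan} use in their experiments, we give a quantitative obstruction that applies to approximate parity as well.

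\paragraph{Outline}
Section~\ref{sec:setup} defines fair subspaces and their rank. Section~\ref{sec:main} states the threshold and accuracy theorems and describes the arguments. Section~\ref{sec:gp} treats GPs and the Gaussian kernel. Complete proofs are in the appendix.

\paragraph{Additional Related Work}
Linear constraints equalize group means \citep{donini}, and equal means prevent linear models from predicting $S$ under convex losses \citep{leace}. Kernelized erasure can nevertheless leave $S$ accessible to other nonlinear predictors \citep{ravfogel}, which has motivated iterative methods aimed at independence \citep{akbari}. Our negative result holds for every method of selecting the subspace. It concerns one fixed population, unlike the impossibility of parity under distribution shift \citep{lechner}. \citet{delara} show that the set of all measurable fair maps is nonconvex. We study the linear spaces inside that set.

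Without regularity requirements, fair maps are plentiful by Lyapunov's convexity theorem and its extension by \citet{dww}. The contrast between measurable and regular solutions appears in the work of \citet{linnik} on similar tests. Transporting several measures at once is studied by \citet{wz}. We know of no earlier result relating the rank of such a map to its regularity in the way that \eqref{eq:law} does.

Our main construction combines the smoothing of random projections \citep{ps} with a prescribed Jacobian argument in the style of \citet{dm}. The additional range for rank one adapts the example of \citet{whitney}. The obstruction combines entropy counting, as in \citet{kt}, with the paraproduct of \citet{bony}.

\section{Using Rank to Measure Fair Subspaces}\label{sec:setup}

Let $X\in\R^p$ with $p\ge2$, and let $S\in\{0,\dots,k\}$ with $k\ge1$. Each group has positive probability. Several discrete attributes are handled by taking their joint value. A \emph{population} is the tuple $(\rho_0,\dots,\rho_k)$ of densities of $X$ given $S$. We write $P$ for the marginal law of $X$ and $\rho$ for its density. Models receive $X$ only.

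\subsection{Fair Subspaces}

Set $h=(\rho_1-\rho_0,\dots,\rho_k-\rho_0)$, so that $\int h=0$. A map $\Phi:\R^p\to\R^d$ is \emph{fair} if $\Phi(X)\ci S$. Equivalently,
\begin{equation}\label{eq:fair}
\int h(x)F(\Phi(x))\,dx=0\qquad\text{for every bounded measurable }F.
\end{equation}
We abbreviate this as $\Phi_\#h=0$, where $\Phi_\#h$ is the image of the measure $h\,dx$. A linear space $\cF$ of functions is a \emph{fair subspace} if each member is fair. By the Cram\'er--Wold theorem, every finite tuple of members is then a fair map. Fairness is preserved by pointwise limits, so the RKHS closure of a fair subspace is fair.

For continuously differentiable functions, define
\[
\operatorname{rank}_x\cF=\dim\{\nabla f(x):f\in\cF\},\qquad
\operatorname{rank}\cF=\max_x\operatorname{rank}_x\cF.
\]
The rank counts the directions in which the representation distinguishes neighboring individuals to first order. For a linear representation $C^\top X$, it is the rank of $C$. An infinite-dimensional subspace can have rank one, since all its members may be functions of a single score.

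\subsection{Kernels and Populations}

Let $\cH_\nu$ be the RKHS of a Mat\'ern kernel with smoothness $\nu$ and any length scale. Up to equivalence of norms, it is a Sobolev space \citep{wendland}:
\[
\cH_\nu=H^s(\R^p),\qquad s=\nu+p/2.
\]
We assume $\nu>1$ throughout, so its members are continuously differentiable. The RKHS of any Gaussian kernel is contained in every $\cH_\nu$.

For $r>0$, let $C^r$ be the usual space of functions with bounded continuous derivatives up to order $\lfloor r\rfloor$. When $r$ is not an integer, the top derivatives are also H\"older with exponent $r-\lfloor r\rfloor$. Let $\cP^r$ be the closure of the smooth, compactly supported populations in the norm $\|\cdot\|_{C^r}+\|\cdot\|_{L^1}$. This is a complete metric space, and it includes all finite Gaussian mixtures. A property is \emph{generic} if it holds outside a countable union of nowhere dense subsets of $\cP^r$. By Baire's theorem, it then holds on a dense set.

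We state the results for statistical parity. For equality of opportunity or equalized odds, use the densities of $X$ given $(S,Y)$ and let $h$ list the required differences. The proofs are unchanged.

\section{Determining the Hypothesis Space}\label{sec:main}

\subsection{The Rank Threshold}

Define
\[
\nu_1=\max\Big\{r+\frac12,\ \frac p2\Big\},\qquad
\nu_d=r+1-\frac d2\quad(2\le d\le p).
\]

\begin{theorem}\label{thm:rank}
Let $r>0$, $\nu>1$ and $1\le d\le p$.
\begin{enumerate}
\item[(a)] If $\nu<\nu_d$, then for every population with $C^r$ densities, $\cH_\nu$ contains a fair subspace of rank at least $d$.
\item[(b)] If $\nu>\nu_d$, then for a generic population in $\cP^r$, every fair subspace of $\cH_\nu$ has rank less than $d$.
\end{enumerate}
\end{theorem}

Since the spaces $\cH_\nu$ are nested, one generic set of populations serves for all $d$ and all $\nu>\nu_d$. Part (b) therefore also covers hyperparameters chosen from the data.

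An informal count explains the threshold. A map of rank $d$ averages the densities over fibers of dimension $p-d$. For well-chosen fibers, this raises their smoothness from $r$ to $r+(p-d)/2$. Correcting the averaged densities by a change of variables gains one more derivative. The resulting condition $s<r+1+(p-d)/2$ is \eqref{eq:law}.

The main difficulty in (b) is that an arbitrary map need not have regular fibers. Sard's theorem can fail when $s<p-d+1$, and a map might use its critical set to cancel the roughness of the densities. For rank one this does happen, and it accounts for the term $p/2$ in $\nu_1$. For $d\ge2$ we exclude it without analyzing the critical set. We construct a norm, adapted to the map, in which the effect of perturbing the densities can be compared directly with the effect of perturbing the map. At frequency $\mu$, a random perturbation of the densities acts in order $\mu^d$ directions, and no admissible change of the map compensates for it.

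\subsection{Accuracy below the Threshold}

Our benchmark is a vector $Z=(Z_1,\dots,Z_m)$ of predictions for $m$ tasks, computed from $X$ and independent randomness, with $Z\ci S$. This includes arbitrary predictors built on any fair representation. Let $\ell_j(x,a)$ be the conditional expected loss of predicting $a$ on task $j$ given $X=x$. We assume that $|\ell_j(x,a)|$ has a $P$-integrable bound on each bounded range of $a$. We also assume either that $Z$ takes finitely many values, or that $Z$ is bounded and the losses are continuous in $a$. These cases cover classification and regression.

\begin{theorem}\label{thm:acc}
Suppose that the densities are $C^r$ and $1<\nu<\nu_d$. For every such $Z$ and every $\delta>0$, there are a fair subspace $\cF\subset\cH_\nu$ of rank at least $d$ and models $f_1,\dots,f_m\in\cF$ with
\[
\E\,\ell_j(X,f_j(X))\le\E\,\ell_j(X,Z_j)+\delta\qquad(j=1,\dots,m).
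\]
If $\nu<r+1-d/2$, one can also require $\operatorname{rank}_X\cF=d$ with probability at least $1-\delta$.
\end{theorem}

Theorem~\ref{thm:acc} contains Theorem~\ref{thm:rank}(a). Together the theorems show an abrupt change at $\nu_1$. Below it, fair subspaces approach the best risk of any fair predictor. Above it, the only fair member of the RKHS is generically zero.

\section{Application to Fair GPs}\label{sec:gp}

Call a centered GP with continuous paths \emph{fair} if almost every path is fair. We consider processes whose own RKHS is contained in $\cH_\nu$. Examples are a Mat\'ern process conditioned on homogeneous linear constraints, and any finite expansion in members of $\cH_\nu$ with Gaussian coefficients.

\begin{corollary}\label{cor:gp}
If $1<\nu<\nu_d$, every population with $C^r$ densities admits a fair GP of this kind whose mean-square gradient has covariance of rank at least $d$ at some point. Its support can be chosen to contain the models of Theorem~\ref{thm:acc}.

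If $\nu>\max\{1,\nu_d\}$, then for a generic population, the gradient covariance of every such fair GP has rank less than $d$ everywhere. For a generic population, a fair GP whose RKHS lies in that of a Gaussian kernel is identically zero.
\end{corollary}

Special populations do have infinitely smooth fair maps, as the jointly normal model shows. The corollary says that arbitrarily small changes of the densities rule out a nontrivial fair GP based on the Gaussian kernel.

One may instead accept a small parity gap
\[
\Delta(f)=\max_{i,j}\sup_t\big|\Pr(f(X)\le t\mid S=i)-\Pr(f(X)\le t\mid S=j)\big|.
\]
The next result shows that this can be very costly. Since $\Delta$ is invariant under rescaling of $f$, we normalize by $\operatorname{osc}f$, the difference between the maximum and minimum of $f$ on $[0,1]^p$.

\begin{theorem}\label{thm:gauss}
Let $\kappa$ be a Gaussian kernel and let $\gamma=1+(p+3)(p+r)$. For each population in a dense subset of $\cP^r$, there is $c>0$ such that every $f\in\cH_\kappa$ with $\operatorname{osc}f\ge1$ satisfies
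\[
\Delta(f)\ge c\,\big(\log(2+\|f\|_\kappa)\big)^{-\gamma}.
\]
\end{theorem}

For these populations, a small gap $\epsilon$ requires norm at least $\exp(c'\epsilon^{-1/\gamma})$. We have not optimized $\gamma$.

\section{Conclusions}

Fair subspaces of the kind sought by \citet{tan} exist for Mat\'ern kernels that are not too smooth, and they approach optimal fair accuracy. Beyond a single score, the number of directions they can retain is set by the difference between the smoothness of the population and that of the kernel. Adding features does not increase it.

We have not settled the boundary cases $\nu=\nu_d$ or treated $\nu\le1$. Our constructions use the true densities and give no useful bound on the norms of the models. Learning such subspaces from samples is a separate problem.

\appendix
\section{Appendix}

\subsection{Standard Facts}

Constants $c,C>0$ may change from line to line. Besides the Schauder--Tychonoff theorem, Gaussian concentration and Dudley's entropy bound, we use the following facts. Here $\T$ is a fixed $p$-dimensional torus.

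\begin{enumerate}
\item[(F1)] \emph{Paraproducts} \citep{bony,bcd}. There is a bilinear map $(V,g)\mapsto\Pi_Vg$, on $\T$ or Euclidean space, such that for $a>0$,
\[
\|\Pi_Vg\|_{H^a}\le C\|V\|_\infty\|g\|_{H^a},\qquad
\|Vg-\Pi_Vg\|_{H^a}\le C\|g\|_\infty\|V\|_{H^a}.
\]
When $a$ exceeds half the dimension, $H^a$ is an algebra, and $F\circ f\in H^a$ for $f\in H^a$ and smooth $F$ with $F(0)=0$.

\item[(F2)] \emph{Entropy} \citep{bs}. For $a>p/2$, a ball of radius $R$ in $H^a(\T)$ has a $t$-net in the supremum norm of log-cardinality at most $C(R/t)^{p/a}$.

\item[(F3)] \emph{Sobolev diffeomorphisms} \citep{ikt}. Let $\sigma>d/2$. If $a:\R^d\to\R^d$ and $\|a-\mathrm{id}\|_{H^{\sigma+1}}$ is sufficiently small, then $a$ is a $C^1$ diffeomorphism and $\|g\circ a\|_{H^\sigma}\le C\|g\|_{H^\sigma}$ uniformly in $a$. Moreover, $F\circ a^{-1}\in H^{\sigma+1}$ for $F\in C_c^\infty$.

\item[(F4)] \emph{Sard's theorem} \citep{bkk}. The critical values of a real function in $C^1\cap W^{p,1}_{\mathrm{loc}}(\R^p)$ form a null set. Here $W^{p,1}$ means $p$ derivatives in $L^1$.

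\item[(F5)] \emph{Nonstationary phase.} Let $a$ be supported in a fixed bounded set and satisfy $|\partial^\alpha a|\le C_\alpha\lambda^{|\alpha|}$. On its support, let the real function $\phi$ satisfy $|\nabla\phi|\ge cM$ and $|\partial^\alpha\phi|\le C_\alpha M\lambda^{|\alpha|-1}$ for $|\alpha|\ge1$. Repeated integration by parts gives $|\int ae^{i\phi}|\le C_N(\lambda/M)^N$ for every $N$.

\item[(F6)] \emph{Purification} \citep{dww}. Given measurable $\pi_1,\dots,\pi_L\ge0$ with sum one and finitely many integrable functions $u$, there is a measurable partition $A_1,\dots,A_L$ with $\int_{A_l}u=\int\pi_lu$ for all $l$ and all these $u$.
\end{enumerate}

\subsection{Proof of the Obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
We use only two groups, so in this proof $h=\rho_1-\rho_0$ is scalar. The assumptions give $\nu>r+1-d/2$ and $p/s<d$.

\emph{Step 1: compact families.}
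For an integer $n$, let $\cK$ consist of the maps $\Phi\in H^s(\R^p;\R^d)$ of norm at most $n$ for which some $|x_0|\le n$ satisfies
\[
|\nabla\Phi(x_0)^\top\xi|\ge|\xi|/n\qquad\text{for all }\xi\in\R^d.
\]
When $d=1$, we also fix a rational $y_0$. We then require that $\Phi(x_0)=y_0$ and that $|\nabla\Phi|\ge1/n$ wherever $|\Phi-y_0|<1/n$.

These countably many families contain every $H^s$ map that has rank $d$ somewhere. This is immediate for $d\ge2$. For $d=1$ we have $s>p$, so (F4) applies. Since $\Phi$ vanishes at infinity, its nonzero critical values form a relatively closed null subset of $\R\setminus\{0\}$. Its range therefore contains a compact interval of nonzero regular values. The preimage of that interval is compact, which gives $y_0$ and $n$.

Each $\cK$ is sequentially compact under local $C^1$ convergence. Passing to the limit in $\int he^{i\xi\cdot\Phi}=0$ shows that the populations for which some $\Phi\in\cK$ satisfies $\Phi_\#h=0$ form a closed set. It suffices to show that this set has empty interior.

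Start from a smooth, compactly supported population, with difference $h_0$. Choose $\psi\in C_c^\infty$ with $0\le\psi\le1$ and $\psi=1$ on $\operatorname{supp}h_0\cup\{|x|\le n+1\}$. By mixing a small amount of a common smooth, compactly supported density into all groups, we may assume $\rho_1>0$ on $\operatorname{supp}\psi$. Multiply the maps in $\cK$ by a fixed cutoff equal to one near $\operatorname{supp}\psi$, and regard all functions as defined on a large torus $\T$. The $H^s$ norms stay bounded.

Choose $\nu'$ with $\max\{0,r+1-d/2\}<\nu'<\nu$, and put $s'=\nu'+p/2$. Fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
(1-\eta)\nu>1+2\eta,\qquad (1+2\eta)\frac ps<d-2\eta,\qquad (1+\eta)\frac{s'}s<1-2\eta.
\end{equation}
Below, $\mu\to\infty$, and all constants are uniform over $\cK$.

\emph{Step 2: a random perturbation.}
Let $E$ be the space of real trigonometric polynomials on $\T$ with frequencies
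\[
|\zeta|\le C_1\mu\quad\text{if }d\ge2,\qquad
\mu/C_1\le|\zeta|\le C_1\mu\quad\text{if }d=1,
\]
where $C_1$ is a large constant. Let $G$ be a standard Gaussian vector in $E$ for the $H^{s'}$ inner product. Its dyadic block at frequency $2^j$ has pointwise standard deviation $O(2^{-j\nu'})$. By a union bound on a grid and Bernstein's inequality, with probability tending to one every block has $C^r$ norm $O(2^{j(r-\nu')}\sqrt{\log\mu})$. We have $r-\nu'<d/2-1$, and also $0\le d/2-1$ when $d\ge2$. Hence, with probability tending to one,
\begin{equation}\label{eq:small}
\|\theta G\|_{C^r}\le\mu^{-\eta},\qquad\text{where }\theta=\mu^{1-d/2-2\eta}.
\end{equation}
Set $\bar G=\int\psi G/\int\psi$ and add $\theta\psi(G-\bar G)$ to $\rho_1$. Under \eqref{eq:small} and for large $\mu$, this gives a population at distance $O(\mu^{-\eta})$ from the original. Its difference is
\[
h=\psi g,\qquad g=h_0+\theta G-\theta\bar G.
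\]
We show that, with probability tending to one, no $\Phi\in\cK$ is fair for it.

\emph{Step 3: a net of smooth maps.}
Use (F2) to choose a $\frac12\mu^{-1-2\eta}$-net inside $\cK$, and truncate the Fourier series of its elements at $\lambda=\mu^{1-\eta}$. Truncation changes a map by $O(\lambda^{-\nu})$ uniformly and by $O(\lambda^{1-\nu})$ in $C^1$. By \eqref{eq:eta}, the resulting set $\mathcal N$ has $\log|\mathcal N|=o(\mu^d)$, and every $\Phi\in\cK$ can be written as
\begin{equation}\label{eq:U}
\Phi=\Psi+\mu^{-1-\eta}U,\qquad \Psi\in\mathcal N,\quad
\|U\|_\infty\le\mu^{-\eta},\quad\|U\|_{H^s}\le C\mu^{1+\eta}.
\end{equation}
Each $\Psi\in\mathcal N$ satisfies $\|\partial^\alpha\Psi\|_\infty\le C_\alpha\lambda^{|\alpha|-1}$ for $|\alpha|\ge1$.

\emph{Step 4: test functions.}
Fix $\Psi\in\mathcal N$. Let $\Xi=\mathbb Z^d\cap[\mu,2\mu]^d$ and $F_\xi(y)=\chi(y)e^{-i\xi\cdot y}$ for $\xi\in\Xi$. Take $\chi=1$ if $d\ge2$. If $d=1$, take a smooth $\chi$ supported in $|y-y_0|<1/(2n)$ and equal to one near $y_0$. For each multi-index $\alpha$, define $T_\alpha:H^{s'}(\T)\to\mathbb C^\Xi$ by
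\[
(T_\alpha v)_\xi=\mu^{-(1+\eta)|\alpha|}\int\psi\,v\,(\partial^\alpha F_\xi)(\Psi)\,dx.
\]
We need three properties.
\begin{enumerate}
\item[(i)] The Hilbert--Schmidt norm satisfies $\|T_\alpha\|_{\HS}\le C_\alpha\mu^{d/2-\eta|\alpha|}$.
\item[(ii)] The restriction of $T_\alpha$ to $E^\perp$ has Hilbert--Schmidt norm $O(\mu^{-M})$ for every $M$.
\item[(iii)] With $K=\lceil s'\rceil+d$, the operator $T_0$ has at least $c\mu^d$ singular values of size at least $\mu^{-K}$.
\end{enumerate}
Property (i) follows from $|\partial^\alpha F_\xi|\le C_\alpha\mu^{|\alpha|}$.

For (ii), apply (F5) to the phase $\zeta\cdot x-\xi\cdot\Psi(x)$. Its gradient has size at least $|\zeta|/2$ when $|\zeta|>C_1\mu$. When $d=1$ and $|\zeta|<\mu/C_1$, it has size at least $c\mu$ on the support of the amplitude, by the extra condition in Step 1. Thus the Fourier coefficients of $\psi\,(\partial^\alpha F_\xi)(\Psi)$ at frequencies outside $E$ are $O((\mu+|\zeta|)^{-M})$ for every $M$.

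For (iii), note that the derivatives $\nabla\Psi$ are equicontinuous. Some $d\times d$ submatrix of $\nabla\Psi$ is uniformly invertible near the point $x_0$ of the corresponding net element. Apply the inverse function theorem in those $d$ variables and integrate over the others. This gives a ball $B\subset\{\chi=1\}$, of fixed radius less than $\pi$, such that
\[
\|\psi F(\Psi)\|_{L^2}\ge c\|F\|_{L^2(B)}\qquad\text{for all continuous }F.
\]
The Gram matrix of the $F_\xi$ in $L^2(B)$ has trace $|B||\Xi|$ and, by Parseval's identity, norm at most $(2\pi)^d$. So at least $c\mu^d$ of its eigenvalues exceed $c$. For a unit vector $z$ in the span of their eigenvectors, the function $w=\psi\sum_\xi z_\xi F_\xi(\Psi)$ has $\|w\|_{L^2}\ge c$. Differentiation gives $\|w\|_{H^{s'}}\le C\mu^{\lceil s'\rceil+d/2}$. Therefore
\[
\|T_0^*\bar z\|=\|w\|_{H^{-s'}}\ge\|w\|_{L^2}^2/\|w\|_{H^{s'}}\ge\mu^{-K},
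\]
which proves (iii).

\emph{Step 5: an adapted norm.}
Fix an integer $N$ with $\eta N>K+d$, and set
\[
\Sigma=\mu^{-2K}I+\sum_{|\alpha|\le2N}T_\alpha T_\alpha^*.
\]
Each $\Sigma^{-1/2}T_\alpha$ with $|\alpha|\le2N$ is a contraction. By (iii),
\[
\sum_{|\alpha|\le2N}\|\Sigma^{-1/2}T_\alpha\|_{\HS}^2
=\operatorname{tr}\big(I-\mu^{-2K}\Sigma^{-1}\big)\ge c\mu^d.
\]
By (i), the terms with $|\alpha|>N$ are $o(1)$. The number of terms is fixed, so some $\alpha_0$ with $|\alpha_0|\le N$ contributes at least $c\mu^d$. Define
\[
A_\beta=\Sigma^{-1/2}T_{\alpha_0+\beta}\qquad(|\beta|\le N).
\]
These contractions depend on $\Psi$ but not on $G$. By (ii), $\E|A_0G|^2\ge c\mu^d$. Gaussian concentration gives
\begin{equation}\label{eq:main}
|A_0G|\ge c\mu^{d/2}
\end{equation}
except with probability $2e^{-c\mu^d}$.

\emph{Step 6: a uniform bound on corrections.}
Let $\mathcal V$ be the set of real functions with $\|V\|_\infty\le\mu^{-\eta}$ and $\|V\|_{H^s}\le C\mu^{1+\eta}$. By (F1), for a suitable $C$ it contains every monomial $U^\beta$ with $1\le|\beta|\le N$ and $U$ as in \eqref{eq:U}.

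Consider the Gaussian process $\operatorname{Re}\langle z,A_\beta\Pi_VG\rangle$, indexed by $V\in\mathcal V$ and the unit ball of $\mathbb C^\Xi$. By (F1), its standard deviations are at most $C\mu^{-\eta}$, and its canonical distance is at most
\[
C\big(\|V-V'\|_\infty+\mu^{-\eta}|z-z'|\big).
\]
Dudley's bound, (F2) and $p<2s$ show that its expected supremum is at most
\[
C\mu^{(1+\eta)p/(2s)}+C\mu^{-\eta}|\Xi|^{1/2}\le C\mu^{d/2-\eta}.
\]
By concentration, except with probability $Ce^{-\mu^d}$,
\begin{equation}\label{eq:para}
\max_{|\beta|\le N}\sup_{V\in\mathcal V}|A_\beta\Pi_VG|\le C\mu^{d/2-\eta}.
\end{equation}
Since $\log|\mathcal N|=o(\mu^d)$, with probability tending to one \eqref{eq:small}, \eqref{eq:main} and \eqref{eq:para} hold for all $\Psi\in\mathcal N$ at once. Fix such a $G$.

Interpolation gives $\|V\|_{H^{s'}}\le C\mu^{(1+\eta)s'/s}$ for $V\in\mathcal V$. Write
\[
Vg=\theta\Pi_VG+\theta(VG-\Pi_VG)+V(h_0-\theta\bar G).
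\]
By (F1) and \eqref{eq:small}, the last two terms have $H^{s'}$ norm at most $C\|V\|_{H^{s'}}$. Consequently,
\begin{equation}\label{eq:compare}
|A_\beta(Vg)|\le C\mu^{1-3\eta}+C\mu^{(1+\eta)s'/s}=o(\mu^{1-2\eta}),
\qquad |A_0g|\ge c\mu^{1-2\eta}-C.
\end{equation}

\emph{Step 7: contradiction.}
Suppose that $\Phi\in\cK$ is fair, and decompose it as in \eqref{eq:U}. Apply \eqref{eq:fair} to each function $\mu^{-(1+\eta)|\alpha_0|}\partial^{\alpha_0}F_\xi$, and expand around $\Psi$ to order $N$. Each remainder is $O(\mu^{-\eta N})$. Multiplying the resulting vector identity by $\Sigma^{-1/2}$ gives
\[
\Big|A_0g+\sum_{1\le|\beta|\le N}\frac1{\beta!}A_\beta(U^\beta g)\Big|
\le C\mu^{K+d/2-\eta N}=o(1).
\]
This contradicts \eqref{eq:compare}, so the closed set in Step 1 has empty interior. A fair subspace of rank at least $d$ supplies a fair map of rank $d$ at some point, and the theorem follows.
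\end{proof}

\subsection{Proofs of Existence and Accuracy}

We begin with a reference map whose fibers are compact. Write $B_t$ for the open ball of radius $t$ about zero in $\R^d$, and fix a small $\delta>0$. On $\R^{p-d+1}\times\R^{d-1}$, the map
\[
(x',x'')\longmapsto\big(|x'|^{p-d+1}-2,\ x''\big)
\]
is a smooth proper submersion over $B_1$. It carries Lebesgue measure to a constant density there. By Vitali's covering theorem, finitely many scaled translates of the preimage of $B_1$, with disjoint closures in $(0,1)^p$, have a union $\Omega$ of volume at least $1-\delta$. We obtain a smooth proper submersion $u:\Omega\to B_1$ that carries Lebesgue measure to a constant density $J$. Fix $\chi\in C_c^\infty(B_1)$ equal to one on $B_{1-\delta}$, and extend $\chi\circ u$ by zero.

\begin{lemma}\label{lem:smooth}
Let $0<\sigma<r+(p-d)/2$. For every $e\in C^r([0,1]^p;\R^k)$ there is a volume-preserving affine map $A$, with $A^{-1}\overline\Omega\subset(0,1)^p$, such that
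\[
\big\|\chi\cdot(u\circ A)_\#e\big\|_{H^\sigma(\R^d)}\le C\|e\|_{C^r}.
\]
Here $e$ is restricted to $A^{-1}\Omega$, and $C$ does not depend on $e$.
\end{lemma}

\begin{proof}
Draw $Ax=Mx+b$ from a smooth density supported in a small neighborhood of the identity in $SL_p(\R)\times\R^p$. The Fourier transform of the function in question is
\[
I_e(\xi)=\int e(x)\chi(u(Ax))e^{-i\xi\cdot u(Ax)}\,dx.
\]
Expand $\E|I_e(\xi)|^2$ as an integral over $x,x'$, and substitute $z=Ax'$ for $b$. For fixed $z$, the part of the phase that depends on $M$ is $\xi\cdot u(z+M(x-x'))$. All its derivatives in $M$ are $O(|\xi||x-x'|)$.

For traceless $Q$, its derivative along $e^{tQ}M$ is $v^\top Qw$, where $v=\nabla u^\top\xi$ and $w=M(x-x')$. Taking $Q$ to be the traceless part of $vw^\top/(|v||w|)$ makes this at least $(1-1/p)|v||w|\ge c|\xi||x-x'|$. By (F5) in the variable $M$,
\begin{equation}\label{eq:avg}
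\E|I_e(\xi)|^2\le C\|e\|_\infty^2\iint_{[0,1]^{2p}}\frac{dx\,dx'}{(1+|\xi||x-x'|)^{p+1}}
\le C\|e\|_\infty^2(1+|\xi|)^{-p}.
\end{equation}
For $|\xi|\ge1$, extend $e$ to $\R^p$ and split it with a smooth frequency cutoff at $\lambda=|\xi|^{1-\eta}$. By (F5) in $x$, the low part contributes $O(\|e\|_{C^r}|\xi|^{-N})$ to $I_e(\xi)$ for every $N$. The high part has supremum norm at most $C\|e\|_{C^r}\lambda^{-r}$, and \eqref{eq:avg} applies to it. Thus
\[
\E|I_e(\xi)|^2\le C\|e\|_{C^r}^2(1+|\xi|)^{-p-2r(1-\eta)}.
\]
For small $\eta$, this is integrable against $(1+|\xi|)^{2\sigma}$ on $\R^d$. Some $A$ does at least as well as the average.
\end{proof}

The next lemma is a version of the construction of \citet{whitney}. It is needed only for rank one.

\begin{lemma}\label{lem:whitney}
Let $0<s<p$ and $\eta>0$. There are a compact $K\subset(0,1)^p$ with $|K|\ge1-\eta$ and a linear map $W$ with the following properties. For Lipschitz $q:[0,1]\to\R$, the function $Wq$ is continuous, belongs to $H^s$, and is supported in $(0,1)^p$. Its values lie in the convex hull of $\{0\}\cup q([0,1])$. Its law under the uniform distribution on $K$ is the law of $q$ under the uniform distribution on $[0,1]$.
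\end{lemma}

\begin{proof}
Construct $2^{pn}$ cubes of generation $n$ and side $2^{-n}(1-\epsilon+\epsilon/(n+2))$. The first is concentric with the unit cube. Thereafter, bisect each cube in every coordinate and center one child in each part. The limiting set $K$ has volume $(1-\epsilon)^p\ge1-\eta$ for small $\epsilon$. For each cube $Q$ choose a smooth $0\le\phi_Q\le1$, equal to one on $Q$ and supported in the interior of its part. We can arrange $|\partial^\alpha\phi_Q|\le C_\alpha((n+2)^22^n)^{|\alpha|}$.

Match the cubes of generation $n$ with the dyadic intervals of length $2^{-pn}$, respecting inclusion. Let $t_Q$ be the left endpoint for $Q$, let $Q^+$ be its parent, and let $Q_0$ be the first cube. Set
\[
Wq=q(0)\phi_{Q_0}+\sum_{Q\ne Q_0}\big(q(t_Q)-q(t_{Q^+})\big)\phi_Q.
\]
The supports within a generation are disjoint. By interpolation, generation $n$ has $H^s$ norm at most $C\operatorname{Lip}(q)2^{-pn}((n+2)^22^n)^s$, which is summable. The series also converges uniformly. At each point, a partial sum is a convex combination of zero and values of $q$. On $K$, the series telescopes to the value of $q$ at the point determined by the nested intervals, and that point is uniformly distributed.
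\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc} and Theorem~\ref{thm:rank}(a)]
Discard redundant coordinates of $h$, so that the remaining ones are linearly independent. If none remain, the corrections below are unnecessary.

By rounding and dominated convergence, we may assume that $Z$ takes finitely many values $z_1,\dots,z_L\in\R^m$. Apply (F6) to $\Pr(Z=z_l\mid X=x)$, with the functions $h$ and $\rho\,\ell_j(\cdot,z_l)$. This gives a partition with
\[
\int_{A_l}h=0\qquad(l=1,\dots,L),
\]
such that predicting $z_l$ on $A_l$ has the same risks as $Z$. It suffices to find a fair subspace of the required rank containing functions $\phi_l\ge0$, with $\sum_l\phi_l\le1$, for which
\begin{equation}\label{eq:goal}
\sum_lP\big(A_l\cap\{\phi_l\ne1\}\big)\quad\text{is arbitrarily small}.
\end{equation}
Indeed, the coordinates of $\sum_lz_l\phi_l$ then have the required risks, by the integrable bound on the losses.

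\medskip\noindent\textbf{Case 1: $\nu<r+1-d/2$.}
Put $\sigma=s-1$, so that $d/2<\sigma<r+(p-d)/2$. Fix a small $\delta$ and the reference map $u$ above.

\emph{Step 1: approximately balanced families of cubes.}
Let $\pi_l=(1-\delta)\one_{A_l}+\delta/L$. Then $\int\pi_lh=0$, and $\int\pi_lhh^\top$ is positive definite. Divide $[-n,n]^p$ into cubes $Q_i=x_i+\omega[0,1]^p$, and put $v_i=h(x_i)$. Label the cubes independently, giving $Q_i$ the label $l$ with probability equal to the mean of $\pi_l$ on $Q_i$. Let $I_l$ index the cubes with label $l$.

As $\omega\to0$, the integral of any fixed integrable function over these cubes converges in probability to its integral against $\pi_l$ over $[-n,n]^p$. For continuous functions this follows by computing the mean and variance, and the general case follows by approximation. Taking first $n$ large and then $\omega$ small, we can therefore choose labels such that
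\begin{equation}\label{eq:labels}
\Big|\sum_{i\in I_l}\omega^pv_i\Big|\text{ is as small as desired},\qquad
M_l:=\sum_{i\in I_l}\omega^pv_iv_i^\top\succeq cI,\qquad
\sum_i\omega^p|v_i|\le C,
\end{equation}
and $\sum_lP(A_l\setminus\bigcup_{i\in I_l}Q_i)\le3\delta$. The constants do not depend on $n$ or $\omega$. The vectors $b_i=M_l^{-1}v_i$, $i\in I_l$, are uniformly bounded and satisfy $\sum_{i\in I_l}\omega^pv_ib_i^\top=I$.

Apply Lemma~\ref{lem:smooth} to $e_i(z)=h(x_i+\omega z)-v_i$, and rescale to $Q_i$. We obtain a smooth proper submersion $u_i$ from an open subset of $Q_i$ onto $B_1$. On $B_{1-\delta}$, the measure $(u_i)_\#h$ has density
\[
\omega^p(Jv_i+g_i),\qquad\text{where }\|g_i\|_{H^\sigma}\le C\omega^{\min\{r,1\}}.
\]

\emph{Step 2: exact balance.}
Fix $l$, and let all sums run over $I_l$. We find diffeomorphisms $a_i$ of $\R^d$ such that
\begin{equation}\label{eq:jac}
\sum_i\omega^p(Jv_i+g_i\circ a_i)\det\nabla a_i=0\qquad\text{on }B_{1-2\delta}.
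\end{equation}
Define $\mathcal Dq=\chi\nabla(\mathcal G*(\chi q))$, where $\mathcal G$ is the fundamental solution of the Laplacian on $\R^d$. By elliptic regularity, $\mathcal D$ is bounded from $H^a$ to $H^{a+1}$ for every $a\ge0$. Also $\operatorname{div}\mathcal Dq=q$ on $B_{1-\delta}$.

Let $\mathcal Q$ be the set of vector functions $q$, with as many coordinates as $h$, supported in $\overline B_1$ and satisfying $\|q\|_{H^\sigma}\le t$. For $q\in\mathcal Q$ put
\[
a_i=\mathrm{id}+\mathcal D(b_i\cdot q),\qquad
N_i=\det\nabla a_i-1-\operatorname{div}(a_i-\mathrm{id}).
\]
For small $t$, fact (F3) applies and $\|a_i-\mathrm{id}\|_\infty<\delta$. Since $H^\sigma$ is an algebra, $\|N_i\|_{H^\sigma}\le Ct^2$. Define
\[
\Gamma(q)=-\chi\sum_i\omega^p\Big[v_i+v_iN_i+J^{-1}(g_i\circ a_i)\det\nabla a_i\Big].
\]
By \eqref{eq:labels} and (F3),
\[
\|\Gamma(q)\|_{H^\sigma}\le C\Big(\Big|\sum_i\omega^pv_i\Big|+t^2+(2n)^p\omega^{\min\{r,1\}}\Big).
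\]
Choose $t$ small, then $n$ large, then $\omega$ small. Then $\Gamma$ maps $\mathcal Q$ into itself.

The set $\mathcal Q$ is convex and compact in $H^{\sigma'}$ for $d/2<\sigma'<\sigma$. Convergence of $q$ in $H^{\sigma'}$ gives $C^1$ convergence of the $a_i$, and hence uniform convergence of $\Gamma(q)$. On the compact set $\mathcal Q$, uniform convergence implies convergence in $H^{\sigma'}$. So $\Gamma$ is continuous and has a fixed point. On $B_{1-2\delta}$ we have $\det\nabla a_i=1+b_i\cdot q+N_i$, and there the equation $q=\Gamma(q)$ is exactly \eqref{eq:jac}.

\emph{Step 3: the subspace.}
Let $O_l=\bigcup_{i\in I_l}u_i^{-1}(a_i(B_{1-2\delta}))$. Define $\Phi_l:O_l\to B_{1-2\delta}$ to be $a_i^{-1}\circ u_i$ on the $i$-th piece. The sets $O_l$ are disjoint, and each $\Phi_l$ is a proper $C^1$ submersion. By change of variables, \eqref{eq:jac} says that $(\Phi_l)_\#(h\one_{O_l})=0$. Set
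\[
\cF=\Big\{\sum_lF_l\circ\Phi_l:\ F_l\in C_c^\infty(B_{1-2\delta})\Big\},
\]
with each term extended by zero.

These functions belong to $H^s$. Indeed, $F_l\circ a_i^{-1}\in H^s(\R^d)$ has compact support in $B_1$, and $u_i$ is proper and is locally a projection in smooth coordinates. They are fair because, for $f\in\cF$ and bounded measurable $F$,
\[
\int hF(f)=\sum_l\int_{O_l}h\,\big[F(F_l\circ\Phi_l)-F(0)\big]=0.
\]
The rank of $\cF$ is $d$ at every point of $\bigcup_lO_l$.

Take $\phi_l=F_0\circ\Phi_l$, where $F_0\in C_c^\infty(B_{1-2\delta})$ takes values in $[0,1]$ and equals one on $B_{1-3\delta}$. For $i\in I_l$, we have $\phi_l=1$ on $u_i^{-1}(B_{1-4\delta})$. This set fills at least a fraction $(1-\delta)(1-4\delta)^d$ of $Q_i$. Since $\rho$ is continuous, for small $\omega$ the sum in \eqref{eq:goal} is at most $(4d+5)\delta$. The same bound holds for the probability that $\operatorname{rank}_X\cF\ne d$. As $\delta$ is arbitrary, this completes Case 1.

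\medskip\noindent\textbf{Case 2: $d=1$ and $\nu<p/2$.}
Now $s<p$. The ratio $h/\rho$ is bounded. Up to $P$-null sets, refine the partition $(A_l)$ into finitely many cells $E_i$, of masses $m_i=P(E_i)>0$, on which $h/\rho$ oscillates by at most $\eta$. Let $v_i$ be its $P$-mean on $E_i$. Then $\sum_{E_i\subset A_l}m_iv_i=0$ for each $l$. As $\eta\to0$, the matrix $M=\sum_im_iv_iv_i^\top$ tends to a positive definite limit. Hence $b_i=M^{-1}v_i$ satisfies $|b_i|\le C_0$, uniformly for small $\eta$.

Choose $x_i\in E_i$ with $\rho(x_i)>0$ that is a Lebesgue point of every $h\one_{A_l}$. For small $\theta$, the closed cubes $Q_i$ centered at $x_i$ with volumes $\theta m_i/\rho(x_i)$ are disjoint. Let $K_i$ and $W_i$ be the set and operator of Lemma~\ref{lem:whitney}, rescaled to $Q_i$. Choose compact sets $C_l\subset A_l\setminus\bigcup_iQ_i$ so that the complement of all the $C_l$ and $Q_i$ has probability at most $\eta\theta$. Choose $f_0\in C_c^\infty$ with values in $[0,L]$, equal to $l$ on $C_l$ and to zero on each $Q_i$. Define
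\[
e=h\one_{\R^p\setminus\bigcup_lC_l}-\theta\sum_im_iv_i\frac{\one_{K_i}}{|K_i|},\qquad w_l=\int_{C_l}h.
\]
The Lebesgue point property gives $\int_{Q_i}|h-\rho(x_i)v_i|\le\eta\theta m_i+o(\theta)$. It also gives
\[
w_l=-\theta\sum_{E_i\subset A_l}m_iv_i+O(\eta\theta)+o(\theta),
\]
and the sum here is zero. Since $|K_i|\ge(1-\eta)|Q_i|$, we obtain $\|e\|_{L^1}+\sum_l|w_l|\le C\eta\theta$ for small $\theta$, with $C$ independent of $\eta$. Choose $\eta$ so that
\[
c_0:=\frac{C_0}{\theta}\Big(\|e\|_{L^1}+\sum_l|w_l|\Big)\le\frac12.
\]

Let $\upsilon$ be the uniform law on $[0,L]$. The tuples $\tau=(\tau_i)$ of probability measures on $[0,L]$ with $\tau_i\ge\upsilon/2$ form a weakly compact convex set. Their quantile functions $q_i$ are $2L$-Lipschitz. Thus $f_\tau=f_0+\sum_iW_iq_i$ belongs to $H^s$, takes values in $[0,L]$, and depends continuously on $\tau$ in the supremum norm. Writing $[l]$ for the unit mass at $l$, put
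\[
R_\tau=(f_\tau)_\#e+\sum_lw_l[l],\qquad
\Lambda_\tau=(f_\tau)_\#|e|+\sum_l|w_l|[l].
\]
By construction,
\[
(f_\tau)_\#h=\theta\sum_im_iv_i\tau_i+R_\tau,
\]
and $R_\tau$ has total mass zero. The formula
\[
\tau_i'=(1-c_0)\upsilon+\theta^{-1}\big(C_0\Lambda_\tau-b_i\cdot R_\tau\big)
\]
defines a continuous map of our convex set into itself, because $C_0\Lambda_\tau-b_i\cdot R_\tau$ is a nonnegative measure of mass $c_0\theta$. At a fixed point, the identities $\sum_im_iv_i=0$ and $\sum_im_iv_ib_i^\top=I$ give $\theta\sum_im_iv_i\tau_i=-R_\tau$. So $f_\tau$ is fair.

By (F1), $\cF=\{F\circ f_\tau:F\in C^\infty,\ F(0)=0\}$ is a fair subspace of $H^s$. It has rank one, since $f_\tau$ is nonzero and compactly supported. Take $\phi_l=F_l\circ f_\tau$, where the $F_l$ are bumps with values in $[0,1]$, disjoint supports avoiding zero, and $F_l(l)=1$. Then $\phi_l=1$ on $C_l$, and \eqref{eq:goal} follows as $\theta\to0$.
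\end{proof}

\subsection{Proofs for Gaussian Processes and the Gaussian Kernel}

\begin{proof}[Proof of Corollary~\ref{cor:gp}]
The support of a centered Gaussian measure on $C(\R^p)$ is the closure of its RKHS $\cF$ \citep{bogachev}. The fair functions form a closed set, so the process is fair exactly when $\cF$ is a fair subspace. For an orthonormal basis $(e_i)$ of $\cF$, the gradient covariance at $x$ is $\sum_i\nabla e_i(x)\nabla e_i(x)^\top$. Its rank is $\operatorname{rank}_x\cF$, so the negative statements follow from Theorem~\ref{thm:rank}(b).

For the positive statement, take the models of Theorem~\ref{thm:acc}, together with $d$ members of the same subspace whose gradients are independent at some point. Give these functions independent standard normal coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
As in the proof of Theorem~\ref{thm:rank}(b), it suffices to perturb a smooth population for which $h_0=\rho_1-\rho_0$ is supported in a cube $Q\supset[0,1]^p$ and $\rho_1>0$ on $Q$.

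For each $j\ge1$, put $D=2^j$ and $\mu=D^{p+3}$, and divide $Q$ into $\mu^p$ equal cells. In every cell place a rescaled copy of a fixed nonnegative smooth bump, with height $\epsilon D^{-1}\mu^{-r}$ and an independent uniform sign. Each bump has absolute integral $a_j=c\epsilon D^{-\gamma}$. The sum $w$ over all cells and all $j$ converges in $C^r$, with norm $O(\epsilon)$. Fix a smooth $b$ supported in $Q$ with $\int b=1$, and add $w-(\int w)b$ to $\rho_1$. For small $\epsilon$ this gives a nearby population in $\cP^r$, and $|\int w|\le1$. Let $h$ be its difference.

Fix $j$ and $t\in[-1,1]$. Let $q$ be a polynomial of degree at most $D$ in each variable, with $|q|\le2$ and oscillation at least $1/2$ on $Q$. By Markov's inequality for polynomials, $q$ oscillates by at most $\omega=CD^2/\mu$ on each cell. Choose $M\ge cD^{p+1}$ points in its range, at least $10\omega$ apart. About each point take a trapezoidal function $F_i$ that equals one within distance $\omega$ and vanishes beyond distance $2\omega$. Then $F_i\circ q=1$ on some whole cell on which all the other $F_{i'}\circ q$ vanish.

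Condition on all signs except those of these $M$ cells at level $j$. The integrals $\int(h_0+w-tb)F_i(q)$ become independent. Each has absolute value at least $a_j$ with probability at least $1/2$. So all are smaller than $a_j$ in absolute value with probability at most $2^{-M}$.

The pairs $(q,t)$ have a net of precision $ca_j\omega$ in the supremum norm, with log-cardinality $O(D^p\log D)=o(M)$. By a union bound and the Borel--Cantelli lemma, almost surely the following holds for all large $j$. Every such $q$ admits a function $F$, with Lipschitz constant $1/\omega$ and total variation $2$, for which
\begin{equation}\label{eq:poly}
\Big|\int hF(q)\Big|\ge a_j/2.
\end{equation}
Fix signs with this property.

Now let $f\in\cH_\kappa$ have $\operatorname{osc}f\ge1$. Divide it by its oscillation on $Q$, which preserves $\Delta(f)$ and does not increase its norm. By Fourier inversion and Cauchy--Schwarz, $f$ extends to an entire function with $|f(z)|\le C\|f\|_\kappa e^{C|\operatorname{Im}z|^2}$. Cauchy's estimates on a fixed large polydisc give a polynomial $q$, of degree at most $D$ in each variable, within $C\|f\|_\kappa4^{-D}$ of $\tilde f=f-\min_Qf$ on $Q$.

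Take $D=2^j$ comparable to a sufficiently large constant times $\log(2+\|f\|_\kappa)$. The approximation error is then at most $2^{-D}$, and \eqref{eq:poly} gives $|\int hF(\tilde f)|\ge a_j/4$. Integration by parts against the distribution functions gives $|\int hF(\tilde f)|\le2\Delta(f)$. Hence $\Delta(f)\ge a_j/8\ge c(\log(2+\|f\|_\kappa))^{-\gamma}$.
\end{proof}

\end{document}
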